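# How accurate is model-robust inference in stepped wedge trials? A Berry–Esseen bound free of the number of periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepped wedge trials are usually analyzed with linear mixed models. Wang, Wang and Li (2024) proved that the sandwich interval from such a model is asymptotically valid when the treatment effect structure is correct, even if the rest of the model is wrong. Their limit fixes the number of periods and the outcome distribution, and covers three random-effects structures. We prove a finite-sample theorem for every random-effects structure. The sandwich is computed from leave-one-cluster-out residuals, and the fitted nuisance parameters are rounded to a randomly shifted grid. Undercoverage is then at most an absolute constant times a Lyapunov ratio, plus an explicit rounding term. The constant does not depend on the confidence level, the number of periods or treatment parameters, the cluster sizes, the leverages or the degree of misspecification. The guarantee reaches trials with one cluster per sequence, and in the earlier asymptotic regime the interval agrees with the earlier one to first order. The order of the bound is optimal, and the bound fails if either change to the analysis is omitted.

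## 1. Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from control to treatment at randomly assigned times. The standard analysis is a linear mixed model with period effects, treatment effects, covariates and random effects (Hussey and Hughes, 2007). Theorem 1 of Wang, Wang and Li (2024), hereafter WWL, shows that only the treatment effect structure of this model has to be right. With independence, exchangeable or nested exchangeable random effects, the maximum likelihood estimator standardized by its sandwich variance is asymptotically standard normal.

That theorem sends the number of clusters in every sequence to infinity, whereas many trials have only one or two. The working model has one parameter per period, and its saturated version has of order $J^2$ parameters for $J$ periods. There can therefore be more parameters than clusters, and a single cluster can have leverage close or equal to one. WWL list small-sample corrections and the exponential decay correlation as topics for further work.

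Later papers treat informative cluster sizes (Fang et al., 2025), efficiency (Xia et al., 2025), fixed cluster effects (Lee and Li, 2026), and machine learning with flexible correlation weights (Lyu and Wang, 2026). Chen and Li (2023) give a design-based theory. As far as we know, the corresponding theorems are limits with $J$ fixed, and the evidence on small-sample corrections comes from simulation (Ouyang et al., 2024).

The closest results concern general regression. Hansen (2022) shows that the cluster jackknife variance is never biased downward. For normal errors he bounds its undercoverage by a Cauchy tail, which corresponds to a 5% critical value of 12.7. Cattaneo, Jansson and Newey (2018) show that the leave-one-out sandwich is asymptotically conservative with many regressors, under restrictions on leverages and error variances. The Berry–Esseen bounds of Kuchibhotla, Rinaldo and Wasserman (2020) for sandwich statistics deteriorate with the number of regressors. The bound of Bentkus, Bloznelis and Götze (1996) for Student's statistic concerns a single mean.

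We make three contributions. First, we bound the undercoverage of the leave-out interval with normal critical values, using an absolute constant and no condition on dimension or leverage (Theorem 1). We know of no earlier bound of this kind, even for least squares with independent observations. Second, we evaluate the bound for SW-CRTs with any number of periods (Theorem 2). Third, we show that it is sharp in three respects (Theorem 3).

## 2. Notation and assumptions

There are $I$ clusters and periods $j=1,\dots,J$, with $J\ge2$. Cluster $i$ starts treatment in period $Z_i$. In period $j$ it enrolls $N_{ij}\ge0$ of its $N_i$ members. Member $k$ has baseline covariates $X_{ik}$, an untreated potential outcome $Y_{ijk}(0)$, and a potential outcome $Y_{ijk}(z)$ for each start time $z\le j$. The effect of $d$ periods of treatment, measured in period $j$, is
$$\Delta_j(d)=E\{Y_{ijk}(j-d+1)-Y_{ijk}(0)\}.$$

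Let $\bar Y_{ij}$ and $\bar X_{ij}$ be the observed cluster-period means, stacked over the nonempty periods into $\bar Y_i$ and $\bar X_i$. We call $\mathcal D=\{(Z_i,N_{i1},\dots,N_{iJ}):i\le I\}$ the layout.

**A1.** (*Independent clusters*) Given $\mathcal D$, the data from different clusters are independent.

**A2.** (*Ignorable layout*) There are constants $\mu_j$ and $\mu_X$ such that, whenever $N_{ij}>0$,
$$E(\bar Y_{ij}\mid\mathcal D)=\mu_j+1\{Z_i\le j\}\Delta_j(j-Z_i+1),\qquad E(\bar X_{ij}\mid\mathcal D)=\mu_X .$$

The sampling assumptions of WWL imply both. They take clusters to be independent and identically distributed, which gives A1. They also take members to be identically distributed given $N_i$, $Z_i$ to be independent of all else, enrollment to be independent of outcomes and covariates given $N_i$, and the enrolled sizes to be independent of $N_i$. Given $N_i$, $Z_i$ and the enrollment pattern, a cluster-period mean then has the expectation of one member given $N_i$. Averaging over $N_i$, which is independent of $\mathcal D$, gives A2.

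Our assumptions also allow fixed allocation, stratification on enrolled size, unbounded sizes and clusters with different distributions. Unless stated otherwise, probabilities are conditional on $\mathcal D$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3. Treatment effect estimands and working models

The working model is
$$Y_{ijk}=\beta_{0j}+TE_{ij}+\beta_X^\top X_{ik}+RE_{ij}+\varepsilon_{ijk},\tag{1}$$
with $(RE_{i1},\dots,RE_{iJ})\sim N(0,G)$ and $\varepsilon_{ijk}\sim N(0,\sigma^2)$. Independence, exchangeable and nested exchangeable models have $G=\tau_1^2\mathbf 1\mathbf 1^\top+\tau_2^2\mathbf I$. The exponential decay model has $G_{jl}=\tau^2\varrho^{|j-l|}$ with $0\le\varrho\le1$ (Kasza et al., 2019). Table 1 lists the four choices of $TE_{ij}$. As in WWL, period $J$ is omitted for the last two.

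**Table 1.** Treatment effect structures and their summary estimands.

| Structure | Restriction | Summary estimand |
|---|---|---|
| Constant | $\Delta_j(d)=\Delta$ | $\Delta$ |
| Duration-specific | $\Delta_j(d)=\Delta(d)$ | $J^{-1}\sum_{d\le J}\Delta(d)$ |
| Period-specific | $\Delta_j(d)=\Delta_j$ | $(J-1)^{-1}\sum_{j<J}\Delta_j$ |
| Saturated | None | $2\{J(J-1)\}^{-1}\sum_{d\le j<J}\Delta_j(d)$ |

Let $\gamma$ collect the period and treatment coefficients, and let $Q_i$ be their design matrix for $\bar Y_i$. We assume that the stacked $Q_i$ have full column rank. Let $\nu$ collect $\beta_X$ and the covariance parameters. It ranges over a closed set on which the working covariance of $\bar Y_i$,
$$\Sigma_i=G+\sigma^2\operatorname{diag}(1/N_{ij})$$
restricted to nonempty periods, is positive definite. For a given $\nu$, put
$$R_i=\bar Y_i-\bar X_i\beta_X,\qquad A=\sum_iQ_i^\top\Sigma_i^{-1}Q_i,\qquad \hat\gamma(\nu)=A^{-1}\sum_iQ_i^\top\Sigma_i^{-1}R_i .$$

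If $\hat\nu$ is the maximum likelihood estimate, then $\hat\gamma(\hat\nu)$ is the maximum likelihood estimate of $\gamma$ in (1). Indeed, if $P_i$ is the matrix assigning observations to periods, then
$$P_i^\top(P_iGP_i^\top+\sigma^2\mathbf I)^{-1}=\Sigma_i^{-1}(P_i^\top P_i)^{-1}P_i^\top .$$

The estimand is any linear combination $\Delta_c=c^\top\gamma$ of the treatment coefficients. Suppose the fitted structure is correct, as the saturated one always is. By A2, $E R_i=Q_i\gamma$ for every $\nu$, with period effects $\mu_j-\beta_X^\top\mu_X$. Hence $\hat\Delta(\nu)=c^\top\hat\gamma(\nu)$ satisfies
$$\hat\Delta(\nu)-\Delta_c=\sum_iw_i^\top e_i,\qquad w_i=\Sigma_i^{-1}Q_iA^{-1}c,\qquad e_i=R_i-ER_i.\tag{2}$$

## 4. Finite-sample model-robust inference with linear mixed models

We make two changes to the usual analysis. The first concerns the variance. Let $\hat\gamma_{-i}(\nu)$ be computed without cluster $i$, using a Moore–Penrose inverse if necessary, and set
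$$\hat V(\nu)=\sum_i\big[w_i^\top\{R_i-Q_i\hat\gamma_{-i}(\nu)\}\big]^2.\tag{3}$$
When all the inverses exist, this is the corrected sandwich of Mancl and DeRouen (2001). The treatment of singular cases follows Hansen (2022).

The second change concerns $\nu$. Let $\hat\nu$ be any estimate. Choose a mesh $g>0$ in advance, and draw independent uniform variables $U_a$ on $[0,1]$, independently of the trial. Replace each coordinate $\hat\nu_a$ by
$$g\{\lfloor\hat\nu_a/g+U_a\rfloor+\tfrac12-U_a\},$$
which moves it by at most $g/2$. Let $\tilde\nu$ be a nearest point of the parameter set, chosen by a fixed rule. Discretizing a preliminary estimator is Le Cam's device (van der Vaart, 1998, Section 5.7), and the random shift is used by Impagliazzo et al. (2022) to make algorithms replicable. We report $\hat\Delta=\hat\Delta(\tilde\nu)$ and $\hat V=\hat V(\tilde\nu)$.

For nonrandom $\nu$, let $V(\nu)=\sum_iE(w_i^\top e_i)^2$ be the true variance of (2). Define
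$$L(\nu)=\max_i\Big\{\frac{E(w_i^\top e_i)^2}{V(\nu)}\Big\}^{1/2}+\frac{\{\sum_iE(w_i^\top e_i)^4\}^{1/2}}{V(\nu)},\qquad \omega(\nu)=\frac{E\hat V(\nu)}{V(\nu)}-1,$$
and set both to infinity unless $0<V(\nu)<\infty$. The Lyapunov ratio $L(\nu)$ has order $I^{-1/2}$ when the clusters contribute comparable variances and have bounded kurtosis. The relative bias $\omega(\nu)$ is nonnegative.

**Theorem 1.** *Assume A1, A2 and a correct treatment effect structure. Let $\nu^*$ be any parameter value depending only on $\mathcal D$. Let $L$ and $\omega$ be the suprema of $L(\nu)$ and $\omega(\nu)$ over the values to which $\nu^*$ can be rounded, and let*
$$r=E\min\{1,\|\hat\nu-\nu^*\|_1/g\}.$$
*There is an absolute constant $C$ such that, for every $t\ge0$ and either sign,*

*(a) $P\{\pm(\hat\Delta-\Delta_c)>t\hat V^{1/2}\}\le\bar\Phi(t)+CL+r$;*

*(b) $P\{\pm(\hat\Delta-\Delta_c)>t\hat V^{1/2}\}\ge\bar\Phi(t)-C(1+t)(L+\omega^{1/2})-r$.*

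*If $\nu$ is prespecified, no rounding is needed, and these hold with $L=L(\nu)$, $\omega=\omega(\nu)$ and $r=0$. Moreover, for every nonrandom $\nu$,*

*(c) $E\{1-\hat V(\nu)/V(\nu)\}_+\le CL(\nu)$.*

By part (a), the nominal $1-\alpha$ interval has coverage at least $1-\alpha-2CL-2r$. An error of order $L$ would arise even if the true variance were known. Estimating the variance thus adds nothing to the order of the undercoverage bound, although $\hat V$ need not be consistent. The period and treatment coefficients, however numerous, are not among the rounded parameters. Part (b) shows that coverage is close to nominal when $\omega$ is also small. Part (c) goes beyond the inequality $E\hat V\ge V$, which leaves open that $\hat V$ is usually much too small.

In the asymptotic regime of WWL, neither change matters to first order. The next statement is unconditional.

**Corollary 1.** *Adopt the sampling assumptions of WWL, with $J$ and the distribution fixed, bounded cluster sizes and finite second moments. Let the treatment effect structure be correct, $G$ be continuous in $\nu$, $\hat\nu\to\nu^*$ in probability, and $g\to0$. At $\nu^*$, let $\bar A=E(Q_i^\top\Sigma_i^{-1}Q_i)$ and the treatment block of $\bar A^{-1}\operatorname{cov}(Q_i^\top\Sigma_i^{-1}e_i)\bar A^{-1}$ be nonsingular. Then the vector $\hat{\boldsymbol\Delta}$ of treatment coefficients and the matrix version $\hat{\mathbf V}$ of (3) satisfy*
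$$\hat{\mathbf V}^{-1/2}(\hat{\boldsymbol\Delta}-\boldsymbol\Delta)\xrightarrow{d}N(0,\mathbf I).$$
*Omitting the rounding, or using ordinary residuals, changes $\hat{\boldsymbol\Delta}$ by $o_p(I^{-1/2})$ and $\hat{\mathbf V}$ by $o_p(I^{-1})$.*

This recovers all four parts of their Theorem 1. It also covers exponential decay and variance components on the boundary.

**Remark 1.** The term $r$ can be bounded with or without regularity conditions.

WWL take a root $\hat\theta$ of the score equations in a compact set. They assume that the mean score has a unique zero $\theta^*$ there, with nonsingular derivative, and that the score and its derivatives have a square-integrable envelope. The norm of the mean score is then at least a constant multiple of $|\theta-\theta^*|$. So $|\hat\theta-\theta^*|$ is at most a constant times the supremum of the centered empirical score. That supremum has mean $O(I^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Averaged over layouts, $r=O(g^{-1}I^{-1/2})$.

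Without such conditions, let the parameter set be a box whose side lengths sum to $B_0$. Let $\hat\nu$ be the average of arbitrary estimates in the box computed from $n_0$ disjoint, prespecified groups of clusters. Take $\nu^*=E\hat\nu$. Independence gives $r\le B_0/(2g\sqrt{n_0})$, whatever the likelihood and whatever $J$. With groups of nearly equal size, $n_0\to\infty$, $I/n_0\to\infty$ and $g=n_0^{-1/4}$, this bound tends to zero. If the groupwise estimator is consistent, boundedness makes the average consistent, and Corollary 1 applies to the same procedure.

**Remark 2.** The proof of Theorem 1 allows $\Sigma_i$ to be any positive definite function of $\nu$ and $\mathcal D$. It also allows $Q_i\hat\gamma_{-i}$ in (3) to be replaced by any predictor $\sum_{k\ne i}F_{ik}R_k$ whose coefficients depend only on $\nu$ and $\mathcal D$. The predictor may be biased. A saturated analysis with one cluster per sequence can therefore take its residuals from a smaller model. The same proof applies to any linear model with independent clusters.

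## 5. Generalizations to designs with many periods

We now bound $L(\nu)$ and $\omega(\nu)$ for a given $\nu$. Suppose that each sequence has $m\ge1$ clusters, so that $I=mJ$, and that no cluster-period is empty. We use one of two conditions.

**B1.** (*Bounded kurtosis and misspecification*) For all $i$ and all vectors $a$, $E(a^\top e_i)^4\le K^2\{E(a^\top e_i)^2\}^2$. For some $c_0>0$ and all $i$, $c_0\Sigma_i\preceq\operatorname{cov}(e_i)\preceq\kappa c_0\Sigma_i$. The largest $N_{ij}$ is at most $\rho$ times the smallest.

**B2.** (*Arbitrary dependence with a cluster effect*) For all $i$ and $j$, $Ee_{ij}^4\le B^4$ and $\operatorname{cov}(e_i)\succeq\tau_0^2\mathbf 1\mathbf 1^\top$, where $\tau_0>0$.

**Theorem 2.** *Assume A1, A2 and a correct treatment effect structure.*

*(a) Under B1, for every structure, every $c\neq0$ and every $G$, put $h=\rho/m$. Then*
$$L(\nu)\le(1+K)(\kappa h)^{1/2},\qquad\text{and}\qquad\omega(\nu)\le\frac{\kappa h}{1-h}\ \text{ if }h<1.$$

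*(b) Under B1, for the constant structure with independence, exchangeable, nested exchangeable or exponential decay random effects, the same bounds hold with $h=C\rho/I$.*

*(c) Under B2, let every $\Sigma_i$ equal the identity. Then, for each of the four summary estimands in Table 1,*
$$L(\nu)\le C(B/\tau_0)^2\,I^{-1/2}\log^2(2J).$$

Suppose that these conditions hold with fixed constants at the rounded values of $\nu^*$, and that $r\to0$. Part (a) gives a standard normal limit for every contrast as soon as $m\to\infty$, however fast $J$ and the cluster sizes grow. Part (b) gives coverage $1-\alpha+O(I^{-1/2}+r)$ for the constant effect, even with one cluster per sequence.

Part (c) concerns least squares on cluster-period means, which is working independence when sizes are equal. Since $J\le I$, all four intervals are asymptotically valid whenever $I\to\infty$. They can also be kept short. If $|\Delta_j(d)|\le B$ and the predictor in Remark 2 is the mean of the other clusters, the proof gives $E\hat V(\nu)\le CB^2\log^2(2J)/I$ and $V(\nu)\ge3\tau_0^2/I$.

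## 6. Sharpness of the bound

Let $H_i=Q_iA^{-1}Q_i^\top\Sigma_i^{-1}$ and
$$\hat V_\lambda=\sum_i\{w_i^\top(\mathbf I-H_i)^{-\lambda}(R_i-Q_i\hat\gamma)\}^2 .$$
The choice $\lambda=0$ is the ordinary sandwich, $\lambda=1/2$ is the correction of Kauermann and Carroll (2001), and $\lambda=1$ is (3). Write $T=(\hat\Delta-\Delta_c)/\hat V^{1/2}$.

**Theorem 3.** *Each of the following occurs along a sequence of SW-CRTs satisfying A1 and A2, analyzed under working independence with a correct treatment effect structure.*

*(a) For any given $t>0$: $\nu$ is prespecified, $L\to0$, and $P(T>t)\ge\bar\Phi(t)+\phi(t)L/5$.*

*(b) For any given $\lambda\in[0,1)$: $\nu$ is prespecified, $L\to0$, and the coverage of the interval based on $\hat V_\lambda$ tends to zero.*

*(c) For any given number $p$ of covariates: $\sup_\nu L(\nu)=O(I^{-1/2})$ and the maximum likelihood estimate satisfies $\hat\beta_X=O_p(I^{-1/2})$, but without rounding $T^2\xrightarrow{d}\chi^2_p$.*

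So the order $L$ cannot be improved, no weaker correction in this family suffices, and the rounding cannot simply be dropped. In the example for (b), equal cluster sizes already reduce the limiting coverage of the ordinary 95% sandwich interval to 83%. These examples do not contradict WWL, because the number of periods in (b) and the distribution in (c) change with $I$.

## 7. Discussion

The robustness of linear mixed models in SW-CRTs does not require many clusters per sequence or a consistent variance estimator. With leave-out residuals and rounded nuisance parameters, it is enough that the Lyapunov ratio is small and that the nuisance estimate varies little relative to the mesh. This gives theoretical support to the Mancl–DeRouen correction.

Several limitations remain. We have not computed $C$, and the value implied by our proof is too large to certify a trial with twenty clusters. The interval can be conservative when leverages are large. When $J$ grows, our bound on $r$ is for the averaged estimate of Remark 1, and we have not proved that the full-sample likelihood estimate concentrates. Nonlinear links and ratio estimands are not covered.

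# Supplementary Material

## A. Setting and a cited inequality

Let $v_1,\dots,v_n$ be independent random vectors in $\mathbb R^n$, and let $b\in\mathbb R^n$. Let $\xi_i$ be the $i$th coordinate of $v_i$. Assume $E\xi_i=0$ and $\sum_i\sigma_i^2=1$, where $\sigma_i^2=E\xi_i^2$. Nothing is assumed about the other coordinates. Put
$$S=\sum_i\xi_i,\qquad D=b+\sum_iv_i,\qquad\delta=(1-|D|^2)_+,\qquad L=\max_i\sigma_i+\Big(\sum_iE\xi_i^4\Big)^{1/2}.$$
We may assume $L<\infty$. By Cauchy–Schwarz, $\sum_iE|\xi_i|^3\le L$. With $v_i'$ an independent copy of $v_i$, put
$$M_i=E\min(1,|v_i-v_i'|^2),\qquad M=\sum_iM_i .$$

The argument has two regimes. When $M$ is large, $|D|$ is rarely small. When $M$ is moderate, the off-diagonal coordinates cannot cancel the $\xi_i$.

**Lemma 1** (Chen and Shao, 2007, Theorem 2.1). *Let $X_1,\dots,X_n$ be independent. Let $g_i=g_i(X_i)$ be centered with $\sum_iEg_i^2=1$, and put $W=\sum_ig_i$. Let $\Gamma$ be a function of all the $X_k$, and $\Gamma_i$ a function of those with $k\ne i$. Then*
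$$\sup_x|P(W+\Gamma\le x)-\Phi(x)|\le6.1\sum_iE|g_i|^3+E|W\Gamma|+\sum_iE|g_i(\Gamma-\Gamma_i)|.$$

The case $\Gamma=0$ is the classical Berry–Esseen inequality.

## B. Proofs

### B.1 Lemmas

The next lemma is a Hilbert space form of the concentration inequality of Esseen (1968). Dimension-free results of this type are known (Kanter, 1976; Siegel, 1981), and we include a proof for completeness.

**Lemma 2.** *For any independent vectors $v_i$ in any dimension and any $b$, $P(|D|\le2)\le42M^{-1/2}$.*

*Proof.* Let $\mathbf g$ be an independent standard normal vector, and let $\varphi_i$ be the characteristic function of $v_i$. Since $x\le e^{-(1-x^2)/2}$,
$$P(|D|\le2)\le e^2Ee^{-|D|^2/2}\le e^2E_{\mathbf g}\prod_i|\varphi_i(\mathbf g)|\le e^2E_{\mathbf g}\exp\Big[-\tfrac12\sum_iE_v\{1-\cos\langle \mathbf g,v_i-v_i'\rangle\}\Big].$$
Apply Jensen's inequality with the probability measure $M^{-1}\min(1,|x|^2)\sum_iP(v_i-v_i'\in dx)$. The last expectation is then at most
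$$\sup_{a>0}E\exp\Big\{-\frac{M(1-\cos aN)}{2a_1^2}\Big\},\qquad a_1=\min(1,a),\quad N\sim N(0,1).$$
By unimodality, $aN$ reduced modulo $2\pi$ has density at most $\phi(0)/a+1/(2\pi)\le1/a_1$. On $[-\pi,\pi]$ we have $1-\cos y\ge2y^2/\pi^2$. The expectation is therefore at most
$$a_1^{-1}\int e^{-My^2/(\pi a_1)^2}dy=\pi^{3/2}M^{-1/2}.$$
Finally, $e^2\pi^{3/2}<42$. ∎

**Lemma 3.** *In the setting of Section A:*

*(i) $E\delta\le CL$.*

*(ii) $P(x-t\delta<S\le x)\le CL(1+t+tM^{1/2})$ for all real $x$ and all $t\ge0$.*

*Proof.* **Step 1: conditioning on large values.** By Fubini's theorem there is a point $c_i$ with $E\min(1,|v_i-c_i|^2)\le M_i$. Let $B_i$ be the event $\{|v_i-c_i|>1\}$ if its probability is at most $1/2$, and the whole sample space otherwise. In both cases $P(B_i)\le2M_i$.

Let $\mathcal G$ be generated by the pairs $(1_{B_i},v_i1_{B_i})$, and write $E_{\mathcal G}$ for conditional expectation. Given $\mathcal G$, the $v_i$ are independent. Each is either constant or distributed as $v_i$ given $B_i^c$. In the latter case it lies in a ball of radius one, and $P(B_i^c)\ge1/2$.

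Put $u_i=v_i-E_{\mathcal G}v_i$, and let $\zeta_i$ be its $i$th coordinate. Put $q_i=E_{\mathcal G}|u_i|^2$ and $s_i^2=E_{\mathcal G}\zeta_i^2$. Then
$$|u_i|\le2,\qquad q_i\le\min(1,2M_i),\qquad s_i^2\le2L^2,\qquad E_{\mathcal G}\zeta_i^4\le32E\xi_i^4.\tag{4}$$
Write $q=\sum_iq_i\le2M$ and $s^2=\sum_is_i^2$.

The $s_i^2$ are independent, and $Es_i^4\le E\xi_i^4$. Since $E\xi_i1_{B_i^c}=-E\xi_i1_{B_i}$, we also have $E(E_{\mathcal G}\xi_i)^2\le2E\xi_i^21_{B_i}$. Cauchy–Schwarz gives
$$\operatorname{var}(s^2)\le L^2,\qquad0\le1-Es^2\le2\sum_iE\xi_i^21_{B_i}\le3LM^{1/2}.\tag{5}$$

**Step 2: a quadratic lower bound.** Write $D=b'+\sum_iu_i$ with $b'$ measurable with respect to $\mathcal G$. Choose a $\mathcal G$-measurable unit vector $a$ whose span contains $b'$, and let $\Pi=\mathbf I-aa^\top$. Then $\Pi D=\sum_k\Pi u_k$. With $\zeta=(\zeta_1,\dots,\zeta_n)$,
$$|D|^2\ge|\Pi D|^2\ge2\langle\Pi D,\zeta\rangle-|\zeta|^2=s^2+U,\qquad U=\sum_{i,k}U_{ik},\tag{6}$$
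where
$$U_{ii}=\zeta_i^2-s_i^2-2\zeta_ia_i\langle a,u_i\rangle,\qquad U_{ik}=2\zeta_i(\Pi u_k)_i\quad(i\ne k).$$

We claim that the sum $U'$ of the $U_{ik}$ over any $\mathcal G$-measurable set of pairs satisfies
$$E_{\mathcal G}U'^2\le CL^2(1+q).\tag{7}$$
We apply (4) to the three kinds of terms, conditionally on $\mathcal G$.

- The terms $\zeta_i^2-s_i^2$ are independent and centered, with total variance at most $32L^2$.
- The terms $\zeta_ia_i\langle a,u_i\rangle$ are independent, with total variance at most $4\sum_ia_i^2s_i^2\le8L^2$. Their absolute means sum to at most $\sum_is_i|a_i|q_i^{1/2}\le L(2q)^{1/2}$.
- Off-diagonal terms belonging to different unordered pairs are orthogonal. Their sum has second moment at most $8\sum_{i\ne k}s_i^2E_{\mathcal G}(\Pi u_k)_i^2\le16L^2q$.

This proves (7).

**Step 3: proof of (i).** We first show that
$$E_{\mathcal G}\big(|U|\,1\{|D|\le1\}\big)\le CL.\tag{8}$$
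For $q\le6$ this follows from (7). For $q>6$, use $q_i\le1$ to divide the indices into three groups, each with $\sum q_i\ge q/3-1\ge q/6$. Split $U$ into six partial sums according to the groups containing $i$ and $k$.

Each partial sum is free of at least one group. Condition on the variables outside that group. Two conditionally independent copies of $u_i$ differ by at most two, so $E_{\mathcal G}\min(1,|u_i-u_i'|^2)\ge q_i/2$. Lemma 2, applied to that group, bounds the conditional probability of $|D|\le1$ by $Cq^{-1/2}$. Multiplying by the bound $CL(1+q)^{1/2}$ from (7) proves (8).

By (6),
$$\delta\le\{(1-Es^2)+|s^2-Es^2|+|U|\}\,1\{|D|\le1\}.$$
By (5) and Lemma 2, the first term has expectation at most $3LM^{1/2}\cdot42M^{-1/2}$. The other two have expectation at most $CL$, by (5) and (8).

**Step 4: proof of (ii).** The event in (ii) requires $|D|<1$. If $LM^{1/2}>1/12$, Lemma 2 already bounds its probability by $CL$. Otherwise (5) gives $Es^2\ge3/4$ and $P(s^2<1/2)\le4L$.

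Work conditionally on $\mathcal G$, with $s^2\ge1/2$. Put
$$W=\sum_i\zeta_i/s,\qquad\Gamma=t(|1-s^2|+|U|)/s,\qquad x'=(x-E_{\mathcal G}S)/s.$$
By (6), the event implies $W\le x'<W+\Gamma$. Its conditional probability is thus at most $P_{\mathcal G}(W\le x')-P_{\mathcal G}(W+\Gamma\le x')$.

Let $U_i$ be $U$ with $u_i$ integrated out, and define $\Gamma_i$ by putting $U_i$ in place of $U$. Each term of $U$ involves at most two of the independent variables. The Hoeffding decomposition therefore gives $\sum_iE_{\mathcal G}(U-U_i)^2\le2E_{\mathcal G}U^2$. Apply Lemma 1 to both probabilities, and use Cauchy–Schwarz with (4) and (7). The difference is at most
$$CL+Ct|1-s^2|+CtL(1+q)^{1/2}.$$
Taking expectations and using (5) proves (ii). ∎

**Lemma 4.** *In the setting of Section A, $P(S>t|D|)\le\bar\Phi(t)+CL$ for all $t\ge0$.*

*Proof.* Let $\mathcal R=\{S>t|D|\}$. Since $|D|\ge1-\delta$, this event implies $S>t-t\delta$. We may assume that $L$ is below a small absolute constant. Put $t_0=\{2\log(1/L)\}^{1/2}$. The event shrinks as $t$ grows and $\bar\Phi(t_0)\le L$, so it suffices to treat $t\le t_0$. In that range $t^4L$ is as small as we please.

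**Step 1: $t\le1$.** If $tM^{1/2}\le42/\phi(2)$, apply Berry–Esseen and Lemma 3(ii) to
$$\mathcal R\subset\{S>t\}\cup\{t-t\delta<S\le t\}.$$
Otherwise use $\mathcal R\subset\{S>2t\}\cup\{|D|\le2\}$. Berry–Esseen and Lemma 2 give the result, because $42M^{-1/2}\le t\phi(2)\le\bar\Phi(t)-\bar\Phi(2t)$.

**Step 2: Cramér's change of measure for $1<t\le t_0$.** Let $\bar\xi_i=\xi_i1\{|\xi_i|\le1/t\}$ and $\bar S=\sum_i\bar\xi_i$. Then $P(S\ne\bar S)\le t^4L^2\le L$.

For $0<\lambda\le t$, let $P_\lambda$ have density $\prod_ie^{\lambda\bar\xi_i}/m_i$, where $m_i=Ee^{\lambda\bar\xi_i}$. The $v_i$ remain independent, and each factor of the density lies in $[e^{-2},e^2]$. For $k=1,2,3$,
$$\Big|e^{\lambda\bar\xi_i}-\sum_{l<k}(\lambda\xi_i)^l/l!\Big|\le C|t\xi_i|^k.$$
Consequently
$$m_i=1+O(t^2\sigma_i^2),\qquad E_\lambda\xi_i=O(t\sigma_i^2),\qquad E_\lambda\xi_i^2=\sigma_i^2+O(tE|\xi_i|^3+t^2\sigma_i^4),$$
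and $\prod_im_i\le\exp(\lambda^2/2+Ct^3L)$. Hence $\varsigma^2=\operatorname{var}_\lambda(S)=1+O(tL)$. For every event $\mathcal A$ and every $y$,
$$P(\mathcal A,\ S>y)\le L+Ce^{\lambda^2/2-\lambda y}P_\lambda(\mathcal A).\tag{9}$$

Under $P_\lambda$, move the mean of each $\xi_i$ into $b$, and divide $b$ and all the vectors by $\varsigma$. This restores the setting of Section A. The new Lyapunov ratio is at most $CL$, and the new $M$ lies between $M/C$ and $CM$. The new shortfall $\delta'=(1-|D|^2/\varsigma^2)_+$ satisfies $\delta\le2\delta'+CtL$. Lemmas 2 and 3 now give
$$P_\lambda(|D|\le\tfrac32)\le CM^{-1/2},\qquad E_\lambda\delta\le CtL,\qquad P_\lambda(t-t\delta<S\le t)\le Ct^2L(1+M^{1/2}).\tag{10}$$
For the last bound, treat the interval $(t-Ct^2L,t]$ by Berry–Esseen and the remainder by Lemma 3(ii).

**Step 3: conclusion.** By Lemma 3(i), $P(\delta>1/2)\le CL$. Outside that event, $\mathcal R$ implies $S>t/2$. Let $C_1$ be a large absolute constant.

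Suppose first that $M^{1/2}>C_1t$. Then
$$\mathcal R\subset\{\delta>\tfrac12\}\cup\{S>\tfrac t2,\ \delta>t^{-2}\}\cup\{S>t-\tfrac1t,\ |D|\le\tfrac32\}\cup\{S>\tfrac{3t}2\}.$$
Use (9) and (10), with $\lambda=t/2$ and Markov's inequality for the second event, and with $\lambda=t$ for the third. This gives
$$P(\mathcal R)\le CL+Ct^3e^{-t^2/8}L+\frac{Ce^{-t^2/2}}{C_1t}+\bar\Phi(3t/2).$$
For $t\ge1$ we have $\bar\Phi(t)-\bar\Phi(3t/2)\ge\int_t^{t+1/(2t)}\phi\ge e^{-t^2/2}/(Ct)$. A large enough $C_1$ gives the claim.

If instead $M^{1/2}\le C_1t$, then (9) and (10) with $\lambda=t/2$ give
$$P(\mathcal R)\le P(S>t)+CL+Ce^{-t^2/8}P_{t/2}(t-t\delta<S\le t)\le\bar\Phi(t)+CL+Ct^3e^{-t^2/8}L.$$
Since $t^3e^{-t^2/8}$ is bounded, the lemma follows. ∎

### B.2 Proof of Theorem 1

First let $\nu$ be nonrandom, and write the predictor in (3) as $\sum_{k\ne i}F_{ik}R_k$. Let $v_k\in\mathbb R^I$ have $k$th coordinate $w_k^\top e_k$, and $i$th coordinate $-w_i^\top F_{ik}R_k$ for $i\ne k$. Let $b_i=w_i^\top ER_i$. Divide $b$ and all the $v_k$ by $V(\nu)^{1/2}$. By A1 and (2) we are in the setting of Section A, with
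$$S=\{\hat\Delta(\nu)-\Delta_c\}/V(\nu)^{1/2},\qquad|D|^2=\hat V(\nu)/V(\nu).$$
Lemma 4 gives (a), and Lemma 3(i) gives (c). Negating $b$ and all the $v_k$ handles the other sign.

For (b), assume $\omega<\infty$, and write $D=\xi+\eta$ with $\xi=(\xi_1,\dots,\xi_I)$. Since $\eta_i$ is independent of $\xi_i$, we have $E|\eta|^2=\omega$. Also $|D|\le1+\Gamma_0$, where $\Gamma_0=\big||\xi|^2-1\big|+|\eta|$. Hence
$$P(S>t|D|)\ge P(S-t\Gamma_0>t).$$
Apply Lemma 1 with $\Gamma=-t\Gamma_0$. Form $\Gamma_i$ by deleting $\xi_i^2$ and replacing the contribution of $v_i$ to $\eta$ by its mean. The centered contributions have total second moment at most $\omega$. By Cauchy–Schwarz, the error in Lemma 1 is at most $6.1L+2t(L+\omega^{1/2})$.

Now let $\nu$ be estimated, and let $\nu^\circ$ be $\nu^*$ rounded with the same shifts. Given the shifts, $\nu^\circ$ is nonrandom, so the bounds just proved apply to it. For real $x$ and $y$,
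$$P(\lfloor x+U_a\rfloor\ne\lfloor y+U_a\rfloor)=\min(1,|x-y|).$$
A union bound over coordinates, given the data, yields $P(\tilde\nu\ne\nu^\circ)\le r$. Outside that event the two analyses coincide. ∎

### B.3 Proof of Corollary 1

The vector $(Z_i,N_{i1},\dots,N_{iJ})$ takes finitely many values, and it determines $Q_i$ and the continuous function $\Sigma_i(\nu)$. For each value, the sums of the conditionally centered $\bar Y_i$ and $\bar X_i$ over the corresponding clusters are $O_p(I^{1/2})$. Replacing $\nu^*$ by any consistent estimate therefore changes
$$\hat\gamma(\nu)-\gamma(\nu)=(A/I)^{-1}I^{-1}\sum_iQ_i^\top\Sigma_i^{-1}e_i$$
by $o_p(I^{-1/2})$. Both $\hat\nu$ and $\tilde\nu$ are consistent, and the treatment part of $\gamma(\nu)$ does not depend on $\nu$. At $\nu^*$, $A/I\to\bar A$ and the central limit theorem applies.

Finite second moments give $\max_i|e_i|=o_p(I^{1/2})$ at either estimate. It follows that $\max_i|\hat\gamma_{-i}-\gamma|=o_p(1)$. Thus the ordinary and leave-out residuals both differ from $e_i(\nu^*)$ by $o_p(1)$ in empirical mean square. By the law of large numbers, every version of $I\hat{\mathbf V}$ converges to the treatment block in the statement. Slutsky's lemma completes the proof. ∎

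### B.4 Proof of Theorem 2

**Reduction of (a) and (b).** Suppose that
$$Q_i^\top\Sigma_i^{-1}Q_i\preceq hA\quad\text{for all }i.\tag{11}$$
Then $w_i^\top\Sigma_iw_i\le h\,c^\top A^{-1}c=h\sum_kw_k^\top\Sigma_kw_k$. By B1, each cluster contributes at most a fraction $\kappa h$ of $V(\nu)$. With the kurtosis bound, this gives the bound on $L(\nu)$.

If $h<1$, the information matrix $A_{-i}$ without cluster $i$ is at least $(1-h)A$. Also (11) gives $Q_iA^{-1}Q_i^\top\preceq h\Sigma_i$. Since $\hat\gamma_{-i}$ is unbiased,
$$\omega(\nu)V(\nu)=\sum_i\operatorname{var}(w_i^\top Q_i\hat\gamma_{-i})\le\kappa c_0\sum_iw_i^\top Q_iA_{-i}^{-1}Q_i^\top w_i\le\frac{\kappa h}{1-h}V(\nu).$$

Let $\Sigma_0=G+\sigma^2\mathbf I/\min N_{ij}$. Then $\Sigma_0^{-1}\preceq\Sigma_i^{-1}\preceq\rho\Sigma_0^{-1}$. It therefore suffices to prove (11) when every $\Sigma_i$ equals $\Sigma_0$, and then to multiply $h$ by $\rho$.

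**Part (a).** Each summand of $A$ occurs $m$ times, so $h=1/m$ works.

**Part (b).** For $J<8$ use part (a). Let $J\ge8$, and write $\|f\|^2=f^\top\Sigma_0^{-1}f$. Let $x_z$ be the treatment indicator vector of sequence $z$, with average $\bar x$. Put
$$\iota=J^{-1}\sum_z\|x_z-\bar x\|^2=J^{-2}\sum_{z<z'}\|x_z-x_{z'}\|^2.$$
For any vector $f$ and scalar $\beta$, Cauchy–Schwarz gives
$$\|f+\beta(x_z-\bar x)\|^2\le(1+\|x_z-\bar x\|^2/\iota)(\|f\|^2+\beta^2\iota).$$
The last factor is the average of the left side over clusters. So (11) holds with $h=C/I$ provided that $\|x_z-x_{z'}\|^2\le C\iota$ for all pairs.

Call a pair $z<z'$ central if $z-1\ge J/4$ and $z'-z\ge J/4$. There are at least $J^2/C$ central pairs. It is enough to find $\Psi$ such that $f=x_z-x_{z'}$, the indicator of $\{z,\dots,z'-1\}$, satisfies $\|f\|^2\le C\Psi$ for all pairs and $\|f\|^2\ge\Psi/C$ for central pairs.

In the first three models, $\Sigma_0^{-1}=a\mathbf I+b(\mathbf I-\mathbf 1\mathbf 1^\top/J)$ with $a,b\ge0$. With $l=z'-z$ we have $\|f\|^2=al+bl(J-l)/J$, so $\Psi=(a+b)J$ works.

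For exponential decay we may assume $0<\varrho<1$ and $\tau>0$, since the other cases were just covered. Rescale so that $\Sigma_0=\mathbf I+G$. The tridiagonal form of $G^{-1}$ gives
$$\|f\|^2=\min_u\Big\{|f-u|^2+a\sum_{j<J}(u_{j+1}-u_j)^2+b\sum_ju_j^2+a(1-\varrho)(u_1^2+u_J^2)\Big\},$$
where $a=\varrho/\{\tau^2(1-\varrho^2)\}$ and $b=(1-\varrho)^2/\{\tau^2(1-\varrho^2)\}$. Take
$$\Psi=\min\{J,\ \min(a,\sqrt a)+bJ\}.$$

For the upper bound, $u=0$ gives at most $J$, and $u=f$ gives at most $4a+bJ$. If $a>1$, let $k=\lceil\sqrt a\rceil$ and $u_j=f_j\min\{1,\operatorname{dist}(j,\{z,z'-1\})/k\}$. Then $u_1=u_J=0$, and the value is at most $2k+2a/k+bJ\le6\sqrt a+bJ$.

For the lower bound, take a central pair. The first and third terms alone give at least $Jb/\{4(1+b)\}\ge\min(J,bJ)/8$. Next let $k=\min(\lceil\sqrt a\rceil,\lfloor J/4\rfloor)$. If $u_{z+l-1}-u_{z-l}\le1/2$ for all $1\le l\le k$, the first term is at least $k/8$. Otherwise Cauchy–Schwarz makes the second term at least $a/(8k)$. Hence $\|f\|^2\ge\min(a,\sqrt a,J)/C$. The two lower bounds together give $\|f\|^2\ge\Psi/C$.

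**Part (c).** Let $H=\sum_{l\le J}1/l$. We show that, for all four estimands,
$$\|w_i\|_1\le34H/I,\qquad\sum_{i,j}w_{ij}Z_i\le-J/2.\tag{12}$$

For the constant, period-specific and saturated structures, period $J$ has no weight. For $j<J$,
$$w_{ij}=\frac{\Lambda_j}{m}\Big(\frac{1\{Z_i\le j\}}{j}-\frac{1\{Z_i>j\}}{J-j}\Big),$$
where $\Lambda_j$ equals $6j(J-j)/\{J(J^2-1)\}$, $1/(J-1)$ and $2j/\{J(J-1)\}$, respectively. In each case $\sum_j\Lambda_j=1$ and $\Lambda_j\le2/J$. Therefore $\|w_i\|_1\le4H/I$ and $\sum_iw_{ij}Z_i=-\Lambda_jJ/2$, which gives (12).

For the duration-specific structure, the weights lie in the column space of the design. So $w_{ij}=(b_j+\theta_d)/m$, with $d=(j-Z_i+1)_+$ and $\theta_0=0$. The equations $\sum_iQ_i^\top w_i=c$ read
$$Jb_j+\sum_{d\le j}\theta_d=0,\qquad\sum_{j\ge d}(b_j+\theta_d)=1/J\quad(d\ge1).$$
Eliminating $b$ gives $\theta=f+\mathsf K\theta$, where
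$$f_d=\frac1{J(J+1-d)},\qquad\mathsf K_{de}=\frac{J+1-\max(d,e)}{J(J+1-d)}\in[0,1/J].$$
Row $d$ of $\mathsf K$ sums to $(J+d)/(2J)\le1$. Hence $\|\mathsf K^2\|_\infty\le(3J+1)/(4J)\le7/8$ and $\sum_{l\ge0}\|\mathsf K^l\|_\infty\le16$. Also $\|\mathsf Kf\|_\infty\le H/J^2$. The Neumann series gives
$$\theta\ge0,\qquad\sum_d\theta_d\le17H/J,\qquad-17H/J^2\le b_j\le0,$$
which proves the first part of (12). For the second, substitute $Z_i=(j+1)-d+(Z_i-j-1)_+$. The three terms contribute $0$, $-(J+1)/2$ and a nonpositive amount.

The row sums $\mathbf 1^\top w_i$ add to zero, and $\sum_i(Z_i-\bar Z)^2\le IJ^2/12$. By (12) and Cauchy–Schwarz, $\sum_i(\mathbf 1^\top w_i)^2\ge3/I$. Condition B2 then gives $V(\nu)\ge3\tau_0^2/I$. Minkowski's inequality gives $\{E(w_i^\top e_i)^4\}^{1/4}\le34BH/I$. Since $B\ge\tau_0$, part (c) follows.

For the statement about length in Section 5, each coordinate of $R_i$ minus the mean of the other clusters has root mean square at most $4B$. Minkowski's inequality and (12) give $E\hat V(\nu)\le CB^2H^2/I$. ∎

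### B.5 Proof of Theorem 3

All mean effects are zero in these examples. Under working independence $\sigma^2$ affects neither $\hat\Delta$ nor $\hat V$, so we hold it fixed.

**Part (a).** Take $J=2$, the constant structure, no covariates, one individual per cluster and $m$ clusters per sequence. Treated outcomes in period 1 are independent random signs with sum $S_m$. All other outcomes are zero. Then
$$L=2m^{-1/2},\qquad\hat\Delta=S_m/m,\qquad\hat V=(m-S_m^2/m)/(m-1)^2.$$
So $T>t$ exactly when $S_m>s_m$, where
$$s_m=tm^{3/2}\{(m-1)^2+t^2m\}^{-1/2}=t\sqrt m+O(m^{-1/2}).$$
Along even $m$, $s_m$ diverges with increments tending to zero. Infinitely often, therefore, $k-1/2\le s_m<k$ for an even integer $k$. For these $m$, the continuity-corrected normal approximation to the symmetric binomial gives
$$P(T>t)=\bar\Phi\{(k-1)/\sqrt m\}+O(1/m)\ge\bar\Phi(t)+\phi(t)L/4+O(1/m).$$

**Part (b).** Take $J=2k$, the saturated structure, no covariates and the estimand $k^{-1}\sum_{j\le k}\Delta_j(1)$. Each sequence has one cluster with $N_{ij}=n$ and one with $N_{ij}=1$. All individuals in a cluster-period share one standard normal outcome, independently across cluster-periods. Put $a=n/(n+1)$.

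The fitted values are size-weighted means within each treated sequence-period and within the controls of each period. Thus $H_i$ is diagonal, and its entries are the shares of cluster $i$ in these means. For $z\le k$, the two clusters of sequence $z$ have weights $a/k$ and $(1-a)/k$ in period $z$. Each cluster has at most $k$ control cells with nonzero weight. These have shares at most $1/k$ and weights at most $k^{-2}$ in absolute value.

Periods are independent, so the control cells contribute $O(k^{-2})$ to $V$. Their part of the vector whose squared norm is $\hat V_\lambda$ also has mean squared norm $O(k^{-2})$. Hence $kV\to a^2+(1-a)^2$ and $L=O(k^{-1/2})$.

The treated residuals of sequence $z$ in period $z$ are $(1-a)d_z$ and $-ad_z$, with independent $d_z\sim N(0,2)$. By the law of large numbers,
$$\frac{\hat V_\lambda}{V}\xrightarrow{p}\upsilon=\frac{2\{a^2(1-a)^{2-2\lambda}+(1-a)^2a^{2-2\lambda}\}}{a^2+(1-a)^2}.$$
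The estimator is exactly normal, so the coverage at critical value $t$ tends to $2\Phi(t\sqrt\upsilon)-1$. For $n=1$ and $\lambda=0$ we get $\upsilon=1/2$, and the coverage at $t=1.96$ is about $0.83$. For every $\lambda<1$, $\upsilon\to0$ as $n\to\infty$. Letting $n$ grow slowly with $k$ proves the claim.

**Part (c).** Take $J=2$, the constant structure, one individual per cluster and $I/2$ clusters per sequence. Let $s_i=1$ if $Z_i=1$ and $s_i=-1$ if $Z_i=2$. Let $X_i$ be a vector of $p$ independent random signs, multiplied by an independent Bernoulli$(1/2)$ variable $B_i$. Let $Y_{i1}$ be a further independent sign divided by $I$, and let $Y_{i2}=s_i(2B_i-1)$.

The weights are $\pm2/I$ in period 1 and zero in period 2. For every $\beta_X$, the variables $Y_{i1}-\beta_X^\top X_i$ are identically distributed with kurtosis at most six. So $\sup_\nu L(\nu)=O(I^{-1/2})$.

Put $u=I^{-1}\sum_is_iX_i$, so that $\sqrt{2I}\,u\xrightarrow{d}N(0,\mathbf I_p)$. We have $X_iY_{i2}=s_iX_i$ and $EX_iX_i^\top=\mathbf I_p/2$. Least squares over the two periods therefore gives $\hat\beta_X=u+o_p(I^{-1/2})$. The outcomes in period 1 are negligible relative to $|\hat\beta_X|$, so
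$$\hat\Delta=-2|u|^2\{1+o_p(1)\},\qquad\hat V=2I^{-1}|u|^2\{1+o_p(1)\}.$$
Thus $T^2=2I|u|^2\{1+o_p(1)\}\xrightarrow{d}\chi_p^2$. With rounding at mesh $g=I^{-1/4}$ and $\nu^*=0$, we have $r\to0$, and Theorem 1(a) restores validity. ∎

## References

Bentkus, V., Bloznelis, M. and Götze, F. (1996). A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *Journal of Theoretical Probability* 9, 765–796.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113, 1350–1361.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Chen, X. and Li, F. (2023). Model-assisted analysis of covariance estimators for stepped wedge cluster randomized experiments. arXiv:2306.11267.

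Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9, 290–308.

Fang, X. et al. (2025). Model-robust standardization in stepped wedge cluster randomized trials. arXiv:2507.17190.

Hansen, B. E. (2022). Jackknife standard errors for clustered regression. Working paper, University of Wisconsin.

Hussey, M. A. and Hughes, J. P. (2007). Design and analysis of stepped wedge cluster randomized trials. *Contemporary Clinical Trials* 28, 182–191.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *Proceedings of the 54th ACM Symposium on Theory of Computing*.

Kanter, M. (1976). Probability inequalities for convex sets and multidimensional concentration functions. *Journal of Multivariate Analysis* 6, 222–236.

Kasza, J., Hemming, K., Hooper, R., Matthews, J. N. S. and Forbes, A. B. (2019). Impact of non-uniform correlation structure on sample size and power in multiple-period cluster randomised trials. *Statistical Methods in Medical Research* 28, 703–716.

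Kauermann, G. and Carroll, R. J. (2001). A note on the efficiency of sandwich covariance matrix estimation. *Journal of the American Statistical Association* 96, 1387–1396.

Kuchibhotla, A. K., Rinaldo, A. and Wasserman, L. (2020). Berry–Esseen bounds for projection parameters and partial correlations with increasing dimension. Preprint.

Lee, K. M. and Li, F. (2026). Fixed-effects models for causal inference in longitudinal cluster randomized and quasi-experimental trials. arXiv:2604.07756.

Lyu, L. and Wang, B. (2026). Improving precision in stepped-wedge designs with machine learning and quadratic inference functions. arXiv:2602.10348.

Mancl, L. A. and DeRouen, T. A. (2001). A covariance estimator for GEE with improved small-sample properties. *Biometrics* 57, 126–134.

Ouyang, Y., Taljaard, M., Forbes, A. B. and Li, F. (2024). Maintaining the validity of inference from linear mixed models in stepped-wedge cluster randomized trials under misspecified random-effects structures. *Statistical Methods in Medical Research* 33.

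Siegel, G. (1981). Upper bounds for the concentration function in a Hilbert space. *Theory of Probability and Its Applications* 26.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, B., Wang, X. and Li, F. (2024). How to achieve model-robust inference in stepped wedge trials with model-based methods? *Biometrics* 80. arXiv:2401.15680.

Xia, F. et al. (2025). Robust and efficient semiparametric inference for the stepped wedge design. Preprint.
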